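# A Short Proof of Asymptotic Normality for Debiased Functionals of Conditional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many economic parameters solve moment conditions that contain an estimated conditional distribution. Escanciano and Gazzei (2026) show that a cross-fitted, locally robust GMM estimator of such a parameter is asymptotically linear and normal. We give a simpler proof under the same assumptions. One expansion of the sample moment is followed by one comparison of the criterion, at the estimator and at its oracle approximation. The proof needs no first-order condition, no convergence lemma for sample Jacobians, no inverse of a random matrix, and no preliminary root-$n$ rate. The same argument covers approximate minimizers, moments with kinks, and parameters on the boundary of a convex set.

## 1 Introduction

Control variables (Imbens and Newey, 2009), counterfactual distributions (Chernozhukov, Fernández-Val, and Melly, 2013), and conditional quantiles are all built from a conditional distribution function. Inference on parameters defined through them must allow for the error in estimating that function. Escanciano and Gazzei (2026), henceforth EG, remove its first-order effect by adding a conditionally centered representer to the moment. Their main inference result, Theorem 3, gives the asymptotic linearity and normality of the resulting cross-fitted GMM estimator.

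There are two standard routes to such a theorem. The first differentiates the criterion (Hansen, 1982; Newey and McFadden, 1994, Section 3). It shows that sample Jacobians converge at the estimator and along a segment, and then solves the first-order condition. Chernozhukov et al. (2022) use this route for locally robust GMM; see Chen, Cheng, and Fang (2026) for a version of their result under more primitive conditions. EG also take this route, and theirs is the shortest earlier proof of the theorem that we know.

The second route compares values of the criterion (Pakes and Pollard, 1989, Theorem 3.3; Sherman, 1993; Chen, Linton, and Van Keilegom, 2003). It avoids sample Jacobians, but it starts from stochastic equicontinuity and has two stages. A comparison with the true parameter gives the root-$n$ rate. A comparison with the minimizer of a linearized criterion then gives the limit.

In this paper we make only the last comparison. Let $v$ be the difference between the estimator and its oracle approximation. We measure every error on the random scale $\rho=(n^{-1}+\|v\|^2)^{1/2}$, without first asking how large $\rho$ is. The comparison gives
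$$
\|v\|^2\le o_P(1)\,\big(n^{-1}+\|v\|^2\big),
$$
and hence $\sqrt n\,v\to_P0$, which is the theorem.

The ingredients have a long history. The oracle comparison and its Pythagorean identity come from Pakes and Pollard (1989), the closest earlier argument. Remainders of order $n^{-1/2}+\|\theta-\theta_0\|$ go back to Huber (1967). Hjort and Pollard (1993) also center at an approximating minimizer and avoid a preliminary rate, but they rely on convexity, which a GMM criterion need not have. Our bound on cross-fitted averages is a form of the usual sample-splitting lemma (Chernozhukov et al., 2018; Kennedy, 2022, Lemma 1). The score decomposition is that of Chernozhukov et al. (2022), as specialized by EG.

The paper has two contributions. First, it combines these ingredients into a one-stage proof of the full theorem, including nonlinear and overidentified models. The only limit theorems used are the i.i.d. law of large numbers, the central limit theorem, and Slutsky's lemma. Second, it shows that the same proof applies in settings where the omitted steps fail.

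Section 2 gives the setting and two examples. Section 3 states the results and compares the proofs, and Section 4 concludes. Appendix A contains the entire proof of the theorem. Appendix B proves the supplementary results.

## 2 Setting and Motivating Examples

The data $W=(Y,X,Z)$ have law $P$, and $\gamma_0(y,x)=\mathbb P(Y\le y\mid X=x)$. A conditional CDF $\gamma$ is identified with its kernel $\gamma(dy,x)$. The target $\theta_0\in\Theta\subseteq\mathbb R^q$ solves
$$
Pg(W,\gamma_0,\theta_0)=0,
$$
where $g$ takes values in $\mathbb R^p$ and $p\ge q$. For an $\mathbb R^p$-valued function $\alpha$, the corrected score is
$$
\psi(W,\gamma,\alpha,\theta)=g(W,\gamma,\theta)+\alpha(Y,X)-\int\alpha(y,X)\gamma(dy,X).
$$
The oracle score is $\psi_0(W)=\psi(W,\gamma_0,\alpha_0,\theta_0)$, where $\alpha_0$ is the representer. We need nothing about $\alpha_0$ beyond the assumptions below. At $\gamma=\gamma_0$ the correction has conditional mean zero given $X$, so $P\psi_0=0$ whenever $\psi_0$ is integrable.

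Norms are Euclidean or operator norms, and $\|f\|_2^2=P\|f\|^2$. The operator $P$ integrates over $W$ with fitted functions held fixed. All functions are jointly measurable and, as in EG, the displayed conditional integrals exist. We abbreviate "with probability approaching one" to w.p.a.1. For a possibly random $r_n\ge0$, the symbols $o_P(r_n)$ and $O_P(r_n)$ mean $r_no_P(1)$ and $r_nO_P(1)$.

**Example 1 (Control functions).** Let the first step be the conditional CDF of $X$ given $Z$, and put $V_\gamma=\gamma(X,Z)$. EG consider moments of the form
$$
b(X,V_\gamma)\{Y-m(X,V_\gamma;\theta)\},
$$
with instruments $b$ and a parametric response $m$. When $m$ is nonlinear in $\theta$, the estimator has no closed form in general and the criterion need not be convex. △

**Example 2 (Expectiles of poverty risk).** For a poverty line $y_0$, the conditional poverty risk is $\gamma_0(y_0,X)$. For $\tau\in(0,1)$, its $\tau$-expectile (Newey and Powell, 1987) is identified by
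$$
g(W,\gamma,\theta)=\kappa\{\gamma(y_0,X)-\theta\},\qquad
\kappa(t)=\dot\kappa(t)\,t,\qquad
\dot\kappa(t)=|\tau-\mathbf 1\{t\le0\}|.
$$
For $\tau\ne1/2$ this moment has a kink, so it falls outside the smoothness condition of EG. △

## 3 Asymptotic Theory

Assumptions 1–4 below are Assumptions AT1, AT2, AT3, and AR2 of EG, with all their alternatives retained.

### 3.1 Cross-fitted estimation

The sample $W_1,\dots,W_n$ is i.i.d. Its indices are split, independently of the data, into a fixed number $L$ of folds $I_\ell$, whose sizes satisfy $n_\ell/n\to\pi_\ell\in(0,1)$. The estimates $\widehat\gamma_\ell$ and $\widehat a_\ell$ of $\gamma_0$ and $\alpha_0$ use only the training sample, which consists of the observations outside $I_\ell$. The same holds for any preliminary estimate $\widetilde\theta_\ell$ entering $\widehat a_\ell$. The fitted functions define conditional laws and finite correction integrals w.p.a.1.

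Put
$$
S_\ell f=\frac1n\sum_{i\in I_\ell}f(W_i),\qquad
P_n=\sum_{\ell=1}^LS_\ell,\qquad
\bar\psi=P_n\psi_0 .
$$
With $\widehat\psi_\ell(W,\theta)=\psi(W,\widehat\gamma_\ell,\widehat a_\ell,\theta)$, the sample moment and the criterion are
$$
\widehat\psi(\theta)=\sum_{\ell=1}^LS_\ell\widehat\psi_\ell(\cdot,\theta),\qquad
\widehat Q(\theta)=\widehat\psi(\theta)'\widehat\Upsilon\,\widehat\psi(\theta).
$$
The symmetric weight $\widehat\Upsilon$ does not depend on $\theta$ and converges in probability to a positive definite $\Upsilon$. The estimator $\widehat\theta$ is a measurable minimizer of $\widehat Q$ over $\Theta$. We write $\|z\|_\Upsilon^2=z'\Upsilon z$.

Cross-fitting enters the proof through one bound.

**Lemma 1 (Cross-fitted averages).** *Let $f$ be a vector-valued function constructed from the training sample of fold $\ell$, and let*
$$
b(f)=\min\big\{P\|f\|,\ \|Pf\|+n^{-1/2}\|f\|_2\big\},
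$$
*where the second entry is infinite if $f\notin L^2(P)$. Then $\mathbb P\{\|S_\ell f\|>Kb(f)\}\le1/K$ for every $K>0$. In particular, $S_\ell f$ inherits any $O_P$ or $o_P$ rate of $b(f)$.*

### 3.2 Nuisance remainders and asymptotic linearity

With $e_\ell=\widehat a_\ell-\alpha_0$, set
$$
\begin{aligned}
u_\ell&=g(W,\widehat\gamma_\ell,\theta_0)-g(W,\gamma_0,\theta_0), &
d_\ell&=\int\alpha_0(y,X)(\widehat\gamma_\ell-\gamma_0)(dy,X),\\
c_\ell&=e_\ell(Y,X)-\int e_\ell(y,X)\gamma_0(dy,X), &
\Delta_\ell&=-\int e_\ell(y,X)(\widehat\gamma_\ell-\gamma_0)(dy,X).
\end{aligned}
$$
Expanding the bilinear term $\int\widehat a_\ell(y,X)\widehat\gamma_\ell(dy,X)$ around $(\alpha_0,\gamma_0)$ gives
$$
\widehat\psi_\ell(W,\theta_0)=\psi_0+(u_\ell-d_\ell+c_\ell)+\Delta_\ell. \tag{1}
$$
The population remainder is
$$
\mathcal R(\gamma)=P\Big[g(W,\gamma,\theta_0)-g(W,\gamma_0,\theta_0)-\int\alpha_0(y,X)(\gamma-\gamma_0)(dy,X)\Big].
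$$
Each assumption applies to every fold. Different folds may satisfy different alternatives.

**Assumption 1 (Mean-square continuity).** The norms $\|u_\ell\|_2$, $\|d_\ell\|_2$, and $\|c_\ell\|_2$ are $o_P(1)$.

**Assumption 2 (Interaction remainder).** One of the following holds:

- (i) $\sqrt n\|P\Delta_\ell\|=o_P(1)$ and $\|\Delta_\ell\|_2=o_P(1)$;
- (ii) $\sqrt n\,P\|\Delta_\ell\|=o_P(1)$;
- (iii) $n_\ell^{-1/2}\sum_{i\in I_\ell}\Delta_\ell(X_i)=o_P(1)$.

**Assumption 3 (Nonlinear remainder).** One of the following holds:

- (i) $\mathcal R$ vanishes on a class that contains $\widehat\gamma_\ell$ w.p.a.1;
- (ii) for some norm, $\|\mathcal R(\gamma)\|\le C\|\gamma-\gamma_0\|_{\mathbb G}^2$ near $\gamma_0$, and $\|\widehat\gamma_\ell-\gamma_0\|_{\mathbb G}=o_P(n^{-1/4})$;
- (iii) $\sqrt n\|\mathcal R(\widehat\gamma_\ell)\|=o_P(1)$.

**Assumption 4 (Jacobian regularity).** The matrix $\dot g_0(W)=\partial_{\theta'}g(W,\gamma_0,\theta_0)$ is integrable, and $J_0=P\dot g_0$ has rank $q$. There are an open convex set $\mathcal N\ni\theta_0$, a deterministic class $\mathcal N_\gamma\ni\gamma_0$, and $\zeta>0$ such that:

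- (i) $\widehat\gamma_\ell\in\mathcal N_\gamma$ w.p.a.1;
- (ii) for each $\gamma\in\mathcal N_\gamma$, almost surely, $g(W,\gamma,\cdot)$ is continuously differentiable on $\mathcal N$ and satisfies
$$
\|\partial_{\theta'}g(W,\gamma,\theta)-\partial_{\theta'}g(W,\gamma,\theta_0)\|\le D(W,\gamma)\|\theta-\theta_0\|^\zeta,
$$
where $D\ge0$ and $\sup_{\gamma\in\mathcal N_\gamma}PD(W,\gamma)<\infty$;
- (iii) $PB_\ell=o_P(1)$, where $B_\ell(W)=\|\partial_{\theta'}g(W,\widehat\gamma_\ell,\theta_0)-\dot g_0(W)\|$.

The four assumptions are used only to obtain the following expansion.

**Proposition 1 (Expansion of the sample moment).** *Under Assumptions 1–4, every random sequence $h=o_P(1)$ with $\theta_0+h\in\Theta$ w.p.a.1 satisfies*
$$
\widehat\psi(\theta_0+h)=\bar\psi+J_0h+o_P\big(n^{-1/2}+\|h\|\big). \tag{2}
$$

The sequence $h$ may depend on the whole sample and need not converge at any particular rate. The case $h=0$ is the oracle equivalence of the sample moment in EG.

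### 3.3 Asymptotic normality and variance estimation

Let $A_0=(J_0'\Upsilon J_0)^{-1}J_0'\Upsilon$, $\Psi=P[\psi_0\psi_0']$, and $V=A_0\Psi A_0'$.

**Theorem 1 (Asymptotic normality; Theorem 3 of EG).** *Let Assumptions 1–4 hold and let $P\|\psi_0\|^2<\infty$. If $\theta_0$ is interior to $\Theta$ and $\widehat\theta\to_P\theta_0$, then*
$$
\sqrt n(\widehat\theta-\theta_0)=-A_0\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_P(1), \tag{3}
$$
*and $\sqrt n(\widehat\theta-\theta_0)\rightsquigarrow N(0,V)$.*

A sample Jacobian is needed only for standard errors. Put $\widehat s_\ell=\widehat\psi_\ell(\cdot,\widetilde\theta_\ell)$ and
$$
\widehat\Psi=\sum_\ell S_\ell[\widehat s_\ell\widehat s_\ell'],\qquad
\widehat J=\sum_\ell S_\ell\,\partial_{\theta'}g(\cdot,\widehat\gamma_\ell,\widehat\theta).
$$
Let $\widehat V$ be $V$ evaluated at $(\widehat J,\widehat\Upsilon,\widehat\Psi)$. We include the variance result of EG for completeness, with essentially their proof.

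**Proposition 2 (Variance estimation).** *In addition to the conditions of Theorem 1, suppose that, for every fold,*
$$
\|g(W,\widehat\gamma_\ell,\widetilde\theta_\ell)-g(W,\widehat\gamma_\ell,\theta_0)\|_2+\|\Delta_\ell\|_2=o_P(1).
$$
*Then $\widehat V\to_PV$.*

### 3.4 Comparison with earlier proofs

Our proof shares with that of EG the decomposition (1), a conditional moment calculation, bounds on the averages of $B_\ell$ and $D$, and the classical limit theorems. The saving lies in the passage from these inputs to the estimator.

| Intermediate step | EG | Pakes–Pollard route | Here |
|---|---|---|---|
| Convergence of the sample Jacobian at $\widehat\theta$ | yes | no | no |
| Convergence of the Jacobian averaged over a segment | yes | no | no |
| First-order condition and inversion of a random matrix | yes | no | no |
| Population derivative and stochastic equicontinuity | no | yes | no |
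| Preliminary root-$n$ rate | no | yes | no |
| Comparison with the oracle | no | yes | yes |

In addition, Lemma 1 replaces the separate conditional Chebyshev and Markov arguments of EG. Because its bound is unconditional, no passage from conditional to unconditional convergence is required.

### 3.5 Weaker conditions and applications

The proof uses Assumption 4 only to bound an increment of $g$ from $\theta_0$. We can assume that bound directly.

**Assumption 4′ (Linearization at $\theta_0$).** There is an integrable matrix function $\dot g_0$, with $J_0=P\dot g_0$ of rank $q$, that has the following property. For every fold and every deterministic $\delta_n\downarrow0$, there is a function $M_\ell\ge0$, constructed from the training sample, such that $PM_\ell=o_P(1)$ and
$$
\|g(W,\widehat\gamma_\ell,\theta_0+h)-g(W,\widehat\gamma_\ell,\theta_0)-\dot g_0(W)h\|\le M_\ell(W)\|h\|.
$$
The inequality is required w.p.a.1, for $P$-almost every $W$, simultaneously for all $\|h\|\le\delta_n$ with $\theta_0+h\in\Theta$.

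Assumption 4 implies Assumption 4′ by inequality (5) below.

**Proposition 3 (Approximate and constrained minimizers).** *Let Assumptions 1–3 and 4′ hold, let $P\|\psi_0\|^2<\infty$, and let $\check\theta\in\Theta$ be any consistent estimator.*

*(i) If $\theta_0$ is interior, then $\check\theta$ has the representation (3) if and only if*
$$
\widehat Q(\check\theta)\le\widehat Q(\theta_0-A_0\bar\psi)+o_P(n^{-1}).
$$

*(ii) If $\Theta$ is closed and convex and $\widehat Q(\check\theta)\le\inf_\Theta\widehat Q+o_P(n^{-1})$, then*
$$
\check\theta=\Pi(\theta_0-A_0\bar\psi)+o_P(n^{-1/2}),
$$
*where $\Pi$ is the projection onto $\Theta$ in the norm $\|J_0\,\cdot\,\|_\Upsilon$.*

Part (i) shows that Theorem 1 holds under Assumption 4′, and for every consistent $o_P(n^{-1})$-minimizer. Part (ii) allows $\theta_0$ to lie on the boundary. It is a cross-fitted counterpart of the projection results of Andrews (2002).

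**Remark 1 (Sample Jacobians need not converge).** Take $\theta_0=P\gamma_0(y_0,X)$ and
$$
g(W,\gamma,\theta)=\gamma(y_0,X)-\theta-\omega(\theta-\theta_0),\qquad
\omega(h)=\tfrac14h^2\sin(1/h),\quad\omega(0)=0.
$$
Assumption 4′ holds with $J_0=-1$ and $M_\ell=\delta_n/4$. Yet the sample Jacobian at $\theta_0+1/(2\pi n)$ equals $-3/4$ for every $n$. The argument therefore applies to moments for which the conclusion of the Jacobian lemma of EG, their Lemma 3, is false.

**Example 2—continued.** For real $a$, $b$, and $t$,
$$
|\kappa(b)-\kappa(a)-\dot\kappa(t)(b-a)|\le|b-a|\,\mathbf 1\{|t|\le\max(|a-t|,|b-t|)\}.
$$
Indeed, the two slopes of $\kappa$ differ by at most one, and $a$, $b$, and $t$ share a sign when the indicator is zero.

Put $t_0=\gamma_0(y_0,X)-\theta_0$ and $\eta_\ell=|(\widehat\gamma_\ell-\gamma_0)(y_0,X)|$. The inequality in Assumption 4′ then holds with
$$
\dot g_0=-\dot\kappa(t_0),\qquad M_\ell=\mathbf 1\{|t_0|\le\eta_\ell+\delta_n\},
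$$
and $J_0\le-\min(\tau,1-\tau)<0$. For $\delta_n\le\varepsilon$ we have $PM_\ell\le P(|t_0|\le2\varepsilon)+P\eta_\ell/\varepsilon$. Thus Assumption 4′ holds if $P(t_0=0)=0$ and $P\eta_\ell=o_P(1)$. Assumptions 1–3 remain conditions on the first-step estimators. △

## 4 Conclusions

The asymptotic normality of the debiased estimator follows from one expansion of the sample moment and one comparison of criterion values. Letting the error scale contain the unknown distance to the oracle yields the rate and the limit together. Since the criterion is never differentiated, kinks, inexact minimization, and convex constraints require only small changes. As in the original theorem, consistency and the remainder rates are hypotheses that must be checked in each application.

## Appendix A: Proof of Asymptotic Normality

***Proof of Lemma 1.*** Condition on the partition and the training sample. The terms $f(W_i)$, $i\in I_\ell$, are then i.i.d., and there are at most $n$ of them. Hence the conditional mean of $\|S_\ell f\|$ is at most $P\|f\|$, and its conditional second moment is at most $\|Pf\|^2+\|f\|_2^2/n$. Its conditional mean is therefore at most $b(f)$. Apply Markov's inequality and take expectations. ∎

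***Proof of Proposition 1.*** We may replace $(\widehat\gamma_\ell,\widehat a_\ell)$ by $(\gamma_0,\alpha_0)$ on training samples for which the score is undefined or $\widehat\gamma_\ell\notin\mathcal N_\gamma$, since these have vanishing probability. Put $f_\ell=u_\ell-d_\ell+c_\ell$. By (1),
$$
\widehat\psi_\ell(W,\theta_0+h)=\psi_0+\dot g_0h+f_\ell+\Delta_\ell+r_\ell(W,h), \tag{4}
$$
where $r_\ell(W,h)=g(W,\widehat\gamma_\ell,\theta_0+h)-g(W,\widehat\gamma_\ell,\theta_0)-\dot g_0(W)h$. Lemma 1 controls each of the last three terms.

First, $c_\ell$ has conditional mean zero given $X$, so $Pf_\ell=\mathcal R(\widehat\gamma_\ell)$. This is $o_P(n^{-1/2})$ under each alternative of Assumption 3, and $\|f_\ell\|_2=o_P(1)$ by Assumption 1. Hence $S_\ell f_\ell=o_P(n^{-1/2})$.

Second, $S_\ell\Delta_\ell=o_P(n^{-1/2})$. Alternatives (i) and (ii) of Assumption 2 each give $b(\Delta_\ell)=o_P(n^{-1/2})$, and alternative (iii) gives the claim directly.

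Third, put $D_\ell=D(\cdot,\widehat\gamma_\ell)$. By Assumption 4 and the mean value inequality,
$$
\|r_\ell(W,t)\|\le\|t\|\big\{B_\ell(W)+\|t\|^\zeta D_\ell(W)\big\}\qquad\text{for all }t\in\mathcal N-\theta_0. \tag{5}
$$
This holds almost surely at each $W_i$, $i\in I_\ell$, because $W_i$ is independent of $\widehat\gamma_\ell$. Lemma 1 gives $S_\ell B_\ell=o_P(1)$ and $S_\ell D_\ell=O_P(1)$. Taking $t=h$, which is allowed w.p.a.1, yields $S_\ell r_\ell(\cdot,h)=o_P(\|h\|)$.

Apply $S_\ell$ to (4) and sum over the $L$ folds. Since $P_n\dot g_0=J_0+o_P(1)$ by the law of large numbers, (2) follows. ∎

***Proof of Theorem 1.*** Put
$$
\widehat h=\widehat\theta-\theta_0,\qquad
h^*=-A_0\bar\psi,\qquad
v=\widehat h-h^*,\qquad
\rho^2=n^{-1}+\|v\|^2 .
$$
By the central limit theorem, $\sqrt n\,\bar\psi\rightsquigarrow N(0,\Psi)$. Thus $\bar\psi$, $h^*$, and $\widehat h=h^*+v$ are all $O_P(\rho)$. Moreover, $h^*$ and $\widehat h$ are $o_P(1)$, and $\theta_0+h^*\in\Theta$ w.p.a.1 by interiority.

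For $h\in\{\widehat h,h^*\}$, expansion (2) therefore has leading term $\bar\psi+J_0h=O_P(\rho)$ and remainder $o_P(\rho)$. Since $\widehat\Upsilon\to_P\Upsilon$,
$$
\widehat Q(\theta_0+h)=\|\bar\psi+J_0h\|_\Upsilon^2+o_P(\rho^2).
$$
The definition of $A_0$ gives $J_0'\Upsilon(\bar\psi+J_0h^*)=0$. The cross term thus vanishes when we subtract the two values:
$$
\widehat Q(\widehat\theta)-\widehat Q(\theta_0+h^*)=\|J_0v\|_\Upsilon^2+\varepsilon_n\rho^2,\qquad\varepsilon_n=o_P(1). \tag{6}
$$
The left side is nonpositive w.p.a.1 because $\widehat\theta$ is a minimizer. If $\lambda>0$ is the smallest eigenvalue of $J_0'\Upsilon J_0$, it follows that, w.p.a.1,
$$
(\lambda-|\varepsilon_n|)\,n\|v\|^2\le|\varepsilon_n|.
$$
Hence $\sqrt n\,v=o_P(1)$, which is (3). Slutsky's lemma gives the normal limit. ∎

## Appendix B: Additional Proofs

***Proof of Proposition 2.*** By (1) and the hypotheses, $P\|\widehat s_\ell-\psi_0\|^2=o_P(1)$. Lemma 1, applied to $\|\widehat s_\ell-\psi_0\|^2$, gives
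$$
E_n^2:=\sum_\ell S_\ell\|\widehat s_\ell-\psi_0\|^2=o_P(1).
$$
By the Cauchy–Schwarz inequality and Assumption 4, w.p.a.1,
$$
\begin{aligned}
\|\widehat\Psi-P_n[\psi_0\psi_0']\|&\le E_n^2+2E_n(P_n\|\psi_0\|^2)^{1/2},\\
\|\widehat J-P_n\dot g_0\|&\le\sum_\ell\big\{S_\ell B_\ell+\|\widehat\theta-\theta_0\|^\zeta S_\ell D_\ell\big\}.
\end{aligned}
$$
Both bounds are $o_P(1)$. The law of large numbers gives $(\widehat J,\widehat\Psi)\to_P(J_0,\Psi)$, and the result follows by continuity. ∎

***Proof of Proposition 3.*** Given $h=o_P(1)$, choose a deterministic $\delta_n\downarrow0$ with $\|h\|\le\delta_n$ w.p.a.1. Assumption 4′ and Lemma 1 give, w.p.a.1,
$$
\|S_\ell r_\ell(\cdot,h)\|\le\|h\|\,S_\ell M_\ell=o_P(\|h\|).
$$
This replaces (5), so (2) continues to hold.

For (i), the derivation of (6) used only the consistency of $\widehat\theta$. It therefore applies to $\check\theta$, with $v=\check\theta-\theta_0-h^*$. If the left side of (6) is at most $o_P(n^{-1})$, then
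$$
(\lambda-|\varepsilon_n|)\,n\|v\|^2\le|\varepsilon_n|+o_P(1),
$$
and $\sqrt n\,v=o_P(1)$. Conversely, if $\sqrt n\,v=o_P(1)$, the right side of (6) is $o_P(n^{-1})$.

For (ii), redefine $h^*=\Pi(\theta_0-A_0\bar\psi)-\theta_0$, and define $v$ and $\rho$ accordingly. The projection is nonexpansive in its norm and fixes $\theta_0$, so $h^*=O_P(n^{-1/2})$. By the Pythagorean identity, $h^*$ minimizes $\|\bar\psi+J_0h\|_\Upsilon^2$ over the convex set $\Theta-\theta_0$. That set contains $h^*+v$, so
$$
(J_0v)'\Upsilon(\bar\psi+J_0h^*)\ge0 .
$$
Hence (6) holds for $\check\theta$ with "$\ge$" in place of "$=$". Its left side is at most $o_P(n^{-1})$, and $\sqrt n\,v=o_P(1)$ follows as in (i). ∎
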